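\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\SO}{\operatorname{SO}(3)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\trs}[1]{\mathrm{tr}[#1]}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Exact Gain Thresholds for Local Stability of an Attitude Observer on $\SO$ with Time-Varying Reference Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
This paper determines how much gain the complementary attitude and gyro bias observer needs for local stability when its reference directions move. We show that the observer can be unstable even though the direction measurements are exact and determine the attitude at every instant. For periodic reference directions, we find the critical gain for local exponential stability along every attitude trajectory with bounded angular velocity. Consequently, the best constant in the known sufficient condition $k_R>2d/c_1^2$ is $1/\sqrt6$ in place of $2$. Next, given bounds on the angular velocity and on the geometry of the directions, we derive an explicit gain condition that is necessary and sufficient for local exponential stability with arbitrarily fast reference directions. Under this condition we also obtain the exact worst-case local convergence rate, which is attained when the body and the directions rotate steadily about a common axis.
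\end{abstract}

\section{Introduction}

The explicit complementary filter of Mahony, Hamel and Pflimlin~\cite{Mah} estimates the attitude of a rigid body and the bias of its gyro from measured directions, using two constant gains $k_R$ and $k_\gamma$. If the reference directions are fixed in the inertial frame and not all parallel, any positive gains yield local exponential stability. The line of sight to a landmark, however, changes whenever the vehicle translates.

Moving references are analyzed in~\cite{Tru} for an unbiased gyro. With a bias, reference~\cite{Gri} adds a parameter projection and proves semiglobal stability at high gain. The projection is inactive near the equilibrium, so local stability for some sufficiently large gain is due to that work. Gamagedara, Lee and Chang~\cite{Gam} give the explicit sufficient condition
\begin{equation}\label{eq:old}
k_R>2d/c_1^2
\end{equation}
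for the unmodified observer, where $d$ bounds the rate of change of the references and $c_1$ measures how far they are from being parallel. Other approaches change the observer, for example by feeding forward the derivative of the references~\cite{Cha} or by using Riccati gains~\cite{Mel}.

The gain conditions of~\cite{Gri,Gam} are sufficient only, and we know of no earlier necessary condition. One might even suspect that none exists: the measurements determine the attitude at each instant, and with a known bias the attitude correction is locally stable at every gain. This paper asks how large $k_R$ really has to be. The answer depends on which motion is restricted.

First, let periodic references be given, and allow any bounded angular velocity. We identify the critical gain, and deduce that the best constant in~\eqref{eq:old} is $1/\sqrt6$ (Theorem~\ref{thm:ref}, Corollary~\ref{cor:sharp}). Second, let bounds on the angular velocity and on the geometry be given, and allow the references to move at any speed. We obtain a necessary and sufficient gain condition (Theorem~\ref{thm:body}) and the exact worst-case convergence rate (Theorem~\ref{thm:rate}). All of these thresholds concern local stability of the nonlinear observer.

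Several of the ideas have precedents. The loss of positive realness is known to destabilize adaptive laws~\cite{Rie}, and our first instability proof uses the standard approximation of relaxed controls by fast oscillations~\cite{War}. For a body that does not rotate, Theorem~\ref{thm:body} with unrestricted references reduces to a circle criterion, whose exactness for a single complex uncertainty is classical~\cite{Kha}; see~\cite{Mon} for related sharp conditions for damped oscillators. Rotation of the body adds a second, real uncertainty. With two uncertainties, quadratic stability is in general stronger than stability of the frozen systems~\cite{Rot}. We show that no gap occurs here, through an explicit Lyapunov function and a rank-one argument in the style of~\cite{Ran}.

The main contribution is thus to replace sufficient gain conditions for this observer by sharp ones, together with the motions that destabilize it.

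\section{Problem Formulation}

\subsection{Mathematical Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\preceq$ for the semidefinite order. The standard basis of $\R^3$ is $e_1,e_2,e_3$, and $\hat xy=x\times y$. An oriented plane is identified with $\mathbb C$, in which case $x^*$ is the conjugate and $x\cdot y=\re(x^*y)$. Proofs are collected in the Appendix.

\subsection{Observer and Assumptions}

The attitude $R\in\SO$ obeys $\dot R=R\hat\Omega$, and the gyro returns $\Omega_z=\Omega+\gamma$ with a constant bias $\gamma$. The vectors $R^Ts_i$ are measured, where $s_1(t),\dots,s_n(t)$ are known unit vectors of class $C^1$. For constant weights $w_i>0$ and gains $k_R,k_\gamma>0$, the observer of~\cite{Mah} is
\begin{equation}\label{eq:obs}
\dot{\bar R}=\bar R[\Omega_z-\bar\gamma-k_Re_R]^\wedge,\qquad
\dot{\bar\gamma}=k_\gamma e_R,\qquad
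e_R=\sum_{i=1}^n w_i\,\bar R^Ts_i\times R^Ts_i .
\end{equation}
Define
\[
G(t)=\sum_{i=1}^n w_is_is_i^T,\qquad F(t)=\trs{G}I-G .
\]

\begin{assumption}\label{as:B}
The angular velocity is continuous, and $\|\Omega(t)\|\le B$ for a constant $B\ge0$.
\end{assumption}

\begin{assumption}\label{as:F}
There are constants $0<c_1<c_2$ such that $c_1I\preceq F(t)\preceq c_2I$ for all $t\geq0$.
\end{assumption}

Both are in force throughout. In~\cite{Gam}, $c_1$ is a lower bound on the middle eigenvalue $\lambda_2(G)$, which implies $F\succeq c_1I$. A bound on $\dot G$ is assumed only where stated.

\section{Gain Thresholds}

\subsection{Error Variables}

For an attitude error $\bar RR^T=\exp(\theta\hat v)$ with $\|v\|=1$ and $0\le\theta<\pi$, let
\[
x=2\sin\tfrac\theta2\,v,\qquad \eta=\cos\tfrac\theta2,\qquad y=R(\gamma-\bar\gamma),\qquad \omega=R\Omega,\qquad e=Re_R .
\]
Then $\|R-\bar R\|=\sqrt2\|x\|$ and $\eta^2=1-\|x\|^2/4$. The usual energy function of the observer becomes
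\[
U=\frac12x^TFx+\frac1{2k_\gamma}\|y\|^2 .
\]
Stability of the observer means stability of $(x,y)=0$. The observer is \emph{uniformly locally exponentially stable with rate} $\rho>0$ on a class of motions if there are $K,\epsilon>0$ such that
\[
\|(x,y)(t)\|\le K\exp(-\rho(t-t_0))\,\|(x,y)(t_0)\|,\qquad t\ge t_0,
\]
for every motion in the class, whenever $\|(x,y)(t_0)\|\le\epsilon$.

\begin{lemma}\label{lem:err}
(i) We have $e=\eta Fx-\frac12x\times Fx$ and
\begin{equation}\label{eq:nl}
\dot x=(\eta I+\tfrac12\hat x)(y-k_Re),\qquad \dot y=\omega\times y-k_\gamma e .
\end{equation}
Up to a remainder that is $O(\|(x,y)\|^2)$ uniformly over all motions, this is
\begin{equation}\label{eq:lin}
\dot x=y-k_Rz,\qquad \dot y=\omega\times y-k_\gamma z,\qquad z=Fx .
\end{equation}

(ii) Along~\eqref{eq:nl}, $\dot U=-k_R\|e\|^2+\frac12x^T\dot Fx$. The same holds along~\eqref{eq:lin} with $z$ in place of $e$.

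(iii) Consider solutions of~\eqref{eq:lin}, or solutions of~\eqref{eq:nl} on which $\eta\ge\eta_0>0$. Suppose that a function $V$ lies between two positive multiples of $\|(x,y)\|^2$, and that $\dot V\le-\epsilon\|x\|^2$ for some $\epsilon>0$. Then these solutions decay exponentially, with constants depending only on these bounds, the gains, $B$ and $c_2$.
\end{lemma}

\subsection{Prescribed Reference Directions}

Define
\begin{equation}\label{eq:kappa}
\kappa=\frac12\sup_{t\ge0}\lambda_{\max}\Big(-\frac{d}{dt}F^{-1}\Big),
\end{equation}
which is nonnegative since $F^{-1}$ is bounded.

\begin{theorem}\label{thm:ref}
Let the reference directions, the weights and $k_\gamma>0$ be given.

(i) If $k_R>\kappa$, the observer is locally exponentially stable for every bounded angular velocity. Every solution with $U(0)<2c_1(1-\kappa/k_R)$ converges exponentially.

(ii) If $G$ is periodic and $k_R<\kappa$, there is an attitude trajectory with continuous and bounded angular velocity for which the observer is unstable.
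\end{theorem}

Part (i) sharpens the energy argument of~\cite{Gam}. Part (ii) says that this argument loses nothing: if $U$ can grow near the equilibrium at one instant of the period, some rotation of the body makes the error grow from period to period. The size of this angular velocity is not prescribed in advance, just as~\eqref{eq:old} does not involve $B$.

When the weights are inverse variances, $F^{-1}$ is the first-order covariance of the attitude computed from one set of measurements~\cite{Shu}. Thus~\eqref{eq:kappa} is one-sided. It limits how fast this covariance may \emph{shrink}, and puts no limit on how fast it may grow.

\begin{corollary}\label{cor:sharp}
If $\|\dot G\|\le d$, then $\kappa\le d/(\sqrt6c_1^2)$, so the observer is locally exponentially stable whenever
\[
k_R>\frac{d}{\sqrt6\,c_1^2}.
\]
Conversely, let $c_1,d,k_\gamma>0$ and $k_R<d/(\sqrt6c_1^2)$. Then the observer is unstable for some four equally weighted directions with $\lambda_2(G)\ge c_1$, $F\preceq3c_1I$ and $\|\dot G\|\le d$, and some bounded angular velocity.
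\end{corollary}

\subsection{Prescribed Bound on the Angular Velocity}

Now fix $B,c_1,c_2$. Let $\mathcal M_\infty$ be the class of all attitude trajectories and weighted directions that satisfy Assumptions~\ref{as:B} and~\ref{as:F}. For $0<N<\infty$, let $\mathcal M_N$ be the subclass in which the directions turn rigidly at a rate of at most $N$, that is, $\dot s_i=\varpi(t)\times s_i$ for all $i$, with $\|\varpi(t)\|\le N$. Put
\[
a=\frac1{c_2},\qquad b=\frac1{c_1},\qquad m=\frac{a+b}2,\qquad r=\frac{b-a}2 .
\]
For $0<N\le\infty$, define
\begin{equation}\label{eq:kN}
k_N=\max_{a\le p\le b}\sqrt{(p-a)(b-p)}\;\min\{N,\bar\nu(p)\},\qquad
\bar\nu(p)=\frac B2+\sqrt{\frac{B^2}4+\frac{k_\gamma}p}.
\end{equation}

Lower bounds on the gain come from the \emph{steady motions}
\begin{equation}\label{eq:steady}
s_i(t)=\exp(\nu t\hat e_3)s_i(0),\qquad R(t)=\exp(\omega_0t\hat e_3)R(0),\qquad \nu,\omega_0\in\R .
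\end{equation}

\begin{lemma}\label{lem:steady}
For the motion~\eqref{eq:steady}, let $\mu=\nu-\omega_0$, and let $p_1,p_2$ be the eigenvalues of the upper left $2\times2$ block of $F(0)^{-1}$. Set
\[
D=(k_\gamma-\mu\nu p_1)(k_\gamma-\mu\nu p_2)+k_R^2\mu^2 .
\]
The observer is unstable if $D<0$, and it is not locally exponentially stable if $D=0$.
\end{lemma}

The matching upper bounds come from a Lyapunov function with constant coefficients.

\begin{lemma}\label{lem:W}
For $p>0$, let $\nu=\bar\nu(p)$, $\mu=\nu-B$, $q=k_R/\nu$, and
\[
h=\frac{q}{p(\nu+\mu)},\qquad m_0=p+h\mu q,\qquad \delta=2m_0p-p^2-q^2,\qquad \lambda=\frac{p\nu}{2q}.
\]
If $\delta>0$, then $W=\frac12\|x\|^2-h\,x\cdot y+\frac{m_0}{2k_\gamma}\|y\|^2$ is positive-definite, and along~\eqref{eq:lin},
\[
\dot W\le\lambda\big(\|x\|^2-2m_0\,x\cdot z+\delta\|z\|^2\big).
\]
\end{lemma}

\begin{theorem}\label{thm:body}
Let $0<N\le\infty$.

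(i) If $k_R>k_N$, the observer is uniformly locally exponentially stable on $\mathcal M_N$.

(ii) Suppose $k_\gamma\le mN(N+B)$, which always holds for $N=\infty$. There is a steady motion in $\mathcal M_N$ for which the observer is unstable if $k_R<k_N$, and not locally exponentially stable if $k_R=k_N$. It can be built by rotating any set of weighted directions whose matrix $F$ has extreme eigenvalues $c_1$ and $c_2$.
\end{theorem}

In particular, $k_R>k_\infty$ is necessary and sufficient when the references may move at any speed. Since $\max\{B,\sqrt{k_\gamma/p}\}\le\bar\nu(p)\le B+\sqrt{k_\gamma/p}$, we have $\max\{k',k''\}\le k_\infty\le k'+k''$, where
\[
k'=\frac B2\Big(\frac1{c_1}-\frac1{c_2}\Big),\qquad
k''=\sqrt{k_\gamma}\Big(\frac1{\sqrt{c_1}}-\frac1{\sqrt{c_2}}\Big).
\]
Hence $k_\infty=k''$ for a body that does not rotate, and $k_\infty\to k'$ as $k_\gamma\to0$. If $k_R\le k'$, slowing down the bias estimator cannot restore stability on $\mathcal M_\infty$.

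\subsection{Worst-Case Convergence Rate}

Steady motions remain the worst case above the threshold. Let $\mathcal D\subset\mathbb C$ be the closed disk with diameter $[c_1,c_2]$. Let $\sigma_\star$ be the largest real part of a root $\zeta$ of
\begin{equation}\label{eq:char}
(\zeta+k_R\phi)(\zeta-i\omega_0)+k_\gamma\phi=0,
\end{equation}
as $\phi$ ranges over $\mathcal D$ and $\omega_0$ over $[-B,B]$.

\begin{theorem}\label{thm:rate}
Suppose $k_R>k_\infty$. Then $\sigma_\star<0$, and the observer is uniformly locally exponentially stable on $\mathcal M_\infty$ with every rate $0<\rho<-\sigma_\star$. There is a steady motion in $\mathcal M_\infty$ for which no rate $\rho>-\sigma_\star$ is possible.
\end{theorem}

For instance, fix $k_R>rB$ and let $k_\gamma\to0$. The rightmost root of~\eqref{eq:char} is $i\omega_0-k_\gamma/(k_R+i\omega_0/\phi)+O(k_\gamma^2)$. The denominator ranges over the disk with center $k_R+i\omega_0m$ and radius $|\omega_0|r$. Inverting this disk gives
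\[
-\sigma_\star=k_\gamma\frac{k_R-rB}{k_R^2+abB^2}+O(k_\gamma^2).
\]

In summary, local exponential stability holds if $k_R>\kappa$, whatever the bound on the angular velocity, or if $k_R>k_\infty$, whatever the speed of the references. Each condition is sharp in the sense stated above. We do not settle the case $k_R=\kappa$, the threshold on $\mathcal M_N$ when $k_\gamma>mN(N+B)$, or the threshold when $d$ and $B$ are prescribed together.

\section{Numerical Examples}

The following values are evaluated from the formulas above.

The example in~\cite{Gam} reports $c_1=1$, $c_2=4$, $d=1.14$ and $k_\gamma=1.65$. Its angular velocity satisfies $\|\Omega\|^2=3+2\cos t$, so $B=\sqrt5$. For these constants, \eqref{eq:old} requires $k_R>2.28$, whereas $k_R>0.466$ suffices by Corollary~\ref{cor:sharp}. The maximum in~\eqref{eq:kN} is $k_\infty\approx1.17$, attained near $p=0.57$. The gain $k_R=2.53$ used there therefore tolerates references of any speed within the same geometric bounds.

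Next, consider a vehicle that measures the direction of gravity $s_1=e_3$ while flying a horizontal circle around one landmark at an angular rate $\nu$. Then $s_2(t)=\exp(\nu t\hat e_3)(\sin\psi,0,\cos\psi)$ with $\sin\psi\ne0$. For unit weights, the upper left block of $F(0)^{-1}$ is $\diag(1,\frac12)$ for every $\psi$. If the vehicle yaws at the rate $\omega_0=\nu-4k_\gamma/(3\nu)$, Lemma~\ref{lem:steady} gives
\[
D=\mu^2\big(k_R^2-\nu^2/16\big).
\]
So the observer is unstable whenever $\nu>4k_R$. With $k_R=0.2$ and $k_\gamma=0.015$, this occurs for an orbit rate of $1$~rad/s and a yaw rate of $0.98$~rad/s.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Lemma~\ref{lem:err}}

\begin{proof}
Let $\tilde R=\bar RR^T=I+\eta\hat x+\frac12\hat x^2$. Substitution into $e=\sum_iw_i\tilde R^Ts_i\times s_i$ gives the formula for $e$. From~\eqref{eq:obs}, $\dot{\tilde R}=\tilde R[y-k_Re]^\wedge$ and $\dot y=\omega\times y-k_\gamma e$. Since $(\eta,x/2)$ is a unit quaternion for $\tilde R$, we obtain~\eqref{eq:nl}. The remainder in~\eqref{eq:lin} involves only the gains and $F$, so it is uniform. This shows (i). Part (ii) follows from $(\eta I+\frac12\hat x)^TFx=e$.

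The two terms of $e$ are orthogonal, and hence
\begin{equation}\label{eq:ebound}
\eta\|Fx\|\le\|e\|\le\|Fx\| .
\end{equation}
For either system, taking $\eta_0=1$ in the linear case, it follows that
\[
\tfrac{d}{dt}(x\cdot y)\ge\eta_0\|y\|^2-(B+k_Rc_2)\|x\|\|y\|-k_\gamma c_2\|x\|^2 .
\]
For small $\epsilon'>0$, the function $V-\epsilon'x\cdot y$ is therefore comparable to $\|(x,y)\|^2$, and its derivative is at most a negative multiple of $\|(x,y)\|^2$. This shows (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ref}}

\begin{proof}
(i) Since $-\frac{d}{dt}F^{-1}=F^{-1}\dot FF^{-1}$, we have $\frac12x^T\dot Fx\le\kappa\|Fx\|^2$. By Lemma~\ref{lem:err}(ii) and~\eqref{eq:ebound},
\[
\dot U\le-(k_R\eta^2-\kappa)\|Fx\|^2,\qquad \eta^2\ge1-\frac{U}{2c_1}.
\]
Thus $U$ is nonincreasing from the stated initial conditions, and $\eta^2\ge1-U(0)/(2c_1)>\kappa/k_R$ for all time. Lemma~\ref{lem:err}(iii) applies.

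(ii) Let $T$ be a period of $G$. We treat the direction of $y$ as a control. For a continuous $T$-periodic function $u(t)\in\R^3$, consider the linear system in $(x,\ell)\in\R^3\times\R$,
\begin{equation}\label{eq:aux}
\dot x=-k_RFx+\ell u,\qquad \dot\ell=-k_\gamma u^TFx .
\end{equation}
For any $u$, the function $E=\frac12x^TFx+\ell^2/(2k_\gamma)$ satisfies $\dot E=x^TSx$, where $S=\frac12\dot F-k_RF^2$.

\emph{Step 1: growth with a small control.} As $k_R<\kappa$, the matrix $S$ has a positive eigenvalue at some instant. Multiplying an eigenvector by a periodic bump function, we find a smooth $T$-periodic $\xi_0$ such that $\xi_0^TS\xi_0$ is nonnegative and not identically zero. For $\epsilon>0$, put
\[
\xi=\epsilon\xi_0,\qquad u=(I+k_\gamma\xi\xi^TF)^{-1}(\dot\xi+k_RF\xi),\qquad
\ell(t)=\exp\Big(-k_\gamma\int_0^tu^TF\xi\Big).
\]
The inverse exists because the determinant is $1+k_\gamma\xi^TF\xi$, and $u$ is $C^1$. By substitution, $(\ell\xi,\ell)$ solves~\eqref{eq:aux}. Hence $\ell(T)$ is a Floquet multiplier, and $\ell(T)^2E(0)=E(T)>E(0)$ gives $\ell(T)>1$.

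As $\epsilon\to0$, $u$ tends to zero uniformly. At $u=0$, three of the four multipliers belong to $\dot x=-k_RFx$ and lie strictly inside the unit circle. We may therefore fix $\epsilon$ so that $\|u(t)\|<\frac12$ for all $t$ and the multiplier $\ell(T)$ is simple.

\emph{Step 2: controls of unit length.} Let $v=(\cos\vartheta,\sin\vartheta,0)$ and define
\[
g(t,\vartheta)=(I-vv^T)\diag(2,2,1)\,u(t),\qquad
u_j(t)=\Big[g+\sqrt{1-\|g\|^2}\,v\Big]_{\vartheta=2\pi jt/T},\qquad j=1,2,\dots
\]
Each $u_j$ is a $T$-periodic unit vector of class $C^1$. The mean of $g$ over $\vartheta$ is $u(t)$, and the second term changes sign under $\vartheta\mapsto\vartheta+\pi$.

Let $A_j,A$ be the coefficient matrices of~\eqref{eq:aux} for $u_j,u$, and let $\Phi_j,\Phi$ be their transition matrices. The $A_j$ are uniformly bounded, and averaging gives $\int_0^t(A_j-A)\to0$ uniformly on $[0,T]$. In
\[
(\Phi_j-\Phi)(t)=\int_0^tA_j(\Phi_j-\Phi)+\int_0^t(A_j-A)\Phi ,
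\]
the last term tends to zero uniformly, by integration by parts. Gronwall's inequality yields $\Phi_j\to\Phi$ uniformly on $[0,T]$.

A simple real eigenvalue and its eigenvector persist under small real perturbations. So for large $j$, the system with $u_j$ has a Floquet solution $(x_j,\ell_j)$ with a real multiplier greater than one, and with $\ell_j>0$ on $[0,T]$. Then $\ell_j>0$ for all time, and $x_j/\ell_j$ is $T$-periodic.

\emph{Step 3: the attitude trajectory.} Fix such a $j$ and set
\[
\omega=u_j\times\big(\dot u_j+k_\gamma Fx_j/\ell_j\big),
\]
which is continuous and $T$-periodic. Define $R$ by $\dot R=\hat\omega R$, so that $\Omega=R^T\omega$ is continuous and bounded. For $y=\ell_ju_j$, the relations $\|u_j\|=1$ and $u_j\cdot\dot u_j=0$ give
\[
\omega\times y-k_\gamma Fx_j=\ell_j\dot u_j-k_\gamma(u_j^TFx_j)u_j=\dot y .
\]
Thus $(x_j,y)$ is a Floquet solution of~\eqref{eq:lin} with a multiplier greater than one. System~\eqref{eq:nl} is $T$-periodic and smooth in the state near zero, so its equilibrium is unstable.
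\end{proof}

\subsection{Proof of Corollary~\ref{cor:sharp}}

\begin{proof}
Since $\trs G$ is constant, $\dot F=-\dot G$ is traceless. If $\lambda\geq0$ is its largest eigenvalue, the other two sum to $-\lambda$, so $d^2\ge\frac32\lambda^2$. Hence $\kappa\le\frac12\sqrt{2/3}\,d/c_1^2=d/(\sqrt6c_1^2)$.

For the converse, let $0<\epsilon<c_1/9$ and
\[
\chi(t)=\epsilon\Big(2+\sin\Big(\frac{d}{\sqrt6\epsilon}\,t\Big)\Big),\qquad (g_1,g_2,g_3)=(2c_1-2\chi,\;c_1+\chi,\;\chi).
\]
Give the weight $3c_1/4$ to each of the four unit vectors $(\sqrt{g_1},\pm\sqrt{g_2},\pm\sqrt{g_3})/\sqrt{3c_1}$. Then $G=\diag(g_1,g_2,g_3)$ is periodic, $\lambda_2(G)=g_2\ge c_1$, $F\preceq3c_1I$, and $\|\dot G\|=\sqrt6|\dot\chi|\le d$. Evaluating $F_{11}=c_1+2\chi$ and its derivative at $t=0$ gives
\[
\kappa\ge\frac{d}{\sqrt6(c_1+4\epsilon)^2}.
\]
This exceeds $k_R$ for small $\epsilon$, and Theorem~\ref{thm:ref}(ii) applies.
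\end{proof}

\subsection{Proof of Lemma~\ref{lem:steady}}

\begin{proof}
Let $F_0=F(0)$. After $x$ and $y$ are multiplied by $\exp(-\nu t\hat e_3)$, system~\eqref{eq:nl} is autonomous, and its Jacobian at zero is
\[
A=\begin{bmatrix}-\nu\hat e_3-k_RF_0&I\\-k_\gamma F_0&-\mu\hat e_3\end{bmatrix}.
\]
Block elimination gives
\[
\det A=\det\big(\mu\nu\hat e_3^2F_0^{-1}+k_R\mu\hat e_3+k_\gamma I\big)\det F_0=k_\gamma D\det F_0 ,
\]
where we expanded along the third row $(0,0,k_\gamma)$. A real $6\times6$ matrix with negative determinant has a positive eigenvalue, so $D<0$ implies instability. If $D=0$, then $A$ is singular, which excludes exponential stability.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:W}}

We begin with a reduction to the plane, which is also used for Theorem~\ref{thm:rate}. For real $\alpha,h,\beta$, let $W=\frac\alpha2\|x\|^2-h\,x\cdot y+\frac\beta2\|y\|^2$. For $(x,y,z)\in\mathbb C^3$, define
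\begin{align}
L&=(\alpha x-hy)\cdot(y-k_Rz)+(\beta y-hx)\cdot(iBy-k_\gamma z)\nonumber\\
&=\alpha\,x\cdot y-h|y|^2+hB\im(x^*y)+(hk_\gamma-\alpha k_R)\,x\cdot z+(hk_R-\beta k_\gamma)\,y\cdot z .\label{eq:L}
\end{align}
Let $J$ be a real linear combination of the inner products of $x,y,z$ in which $\|z\|^2$ has a nonpositive coefficient. We claim that
\begin{equation}\label{eq:planar}
L+J\le0\ \text{ on }\mathbb C^3\quad\Longrightarrow\quad \dot W+J\le0\ \text{ along \eqref{eq:lin}}.
\end{equation}
Indeed, $\dot W$ is given by~\eqref{eq:L} with $hB\im(x^*y)$ replaced by $h\,\omega\cdot(x\times y)$, which is at most $|h|B\|x\times y\|$. At a given instant, choose a plane through the origin containing $x$ and $y$, and orient it so that this bound equals $hB\im(x^*y)$. The component of $z$ normal to the plane enters only through $\|z\|^2$, so dropping it does not decrease $\dot W+J$. This proves~\eqref{eq:planar}.

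\begin{proof}[Proof of the lemma]
Take $\alpha=1$ and $\beta=m_0/k_\gamma$. The definitions give $\mu>0$ and
\[
k_\gamma=p\mu\nu,\qquad k_R=q\nu,\qquad B=\nu-\mu,\qquad q=hp(\nu+\mu).
\]
Then $m_0/k_\gamma>hq/(p\nu)>h^2$, so $W$ is positive-definite. With $X=x-(p+iq)z$ and $Y=y-ip\nu z$, the following identity holds on $\mathbb C^3$:
\begin{equation}\label{eq:id}
L-\lambda\big(|x|^2-2m_0\,x\cdot z+\delta|z|^2\big)=-\lambda|X|^2-h|Y|^2+\re\big[(1-ihB)X^*Y\big].
\end{equation}
To verify it, note that the terms without $z$ agree. Inside the real part, the coefficients of $x^*z$, $y^*z$ and $|z|^2$ on the right are, respectively,
\begin{align*}
2\lambda(p+iq)-ip\nu(1-ihB)&=2\lambda p-hp\nu B=hk_\gamma-k_R+2\lambda m_0,\\
2ihp\nu-(1+ihB)(p+iq)&=-p+hBq=hk_R-m_0,\\
-\lambda(p^2+q^2)-hp^2\nu^2+p\nu(q+hBp)&=-\lambda(p^2-q^2+2hp\mu q)=-\lambda\delta .
\end{align*}
These are the coefficients on the left.

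Finally,
\[
\delta=p^2\{1-h^2B(\nu+\mu)\},\qquad
4\lambda h-|1-ihB|^2=\frac{B}{\nu+\mu}-h^2B^2=\frac{B\delta}{p^2(\nu+\mu)} .
\]
The right side of~\eqref{eq:id} is therefore negative-semidefinite in $(X,Y)$, and negative-definite if $B>0$. The lemma follows from~\eqref{eq:planar}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:body}}

\begin{proof}
We first classify the maximizers $p$ of~\eqref{eq:kN}. Write $q=\sqrt{(p-a)(b-p)}$. Since $q$ peaks at $m$ and $\bar\nu$ is decreasing, $a<p\le m$. If $p<m$ and $\bar\nu(p)>N$, a slight increase of $p$ would increase the objective. So one of the following holds:
\[
\text{(A) }\bar\nu(p)<N;\qquad \text{(B) }\bar\nu(p)=N,\ p<m;\qquad \text{(C) }\bar\nu(p)\ge N,\ p=m .
\]

(i) Define
\[
C=r^2\|z\|^2-\|x-mz\|^2=-\|x\|^2+2m\,x\cdot z-ab\|z\|^2 .
\]
For $z=Fx$ we have $C\ge0$, because $aI\preceq F^{-1}\preceq bI$.

The quantity~\eqref{eq:kN} is continuous in $(a,b)$ and tends to infinity with $b$. As $k_R>k_N$, there are $0<a'<a$ and $b'>b$ for which it equals $k_R$. Let $m',r',C'$ correspond to this interval, and let $\Delta=|m'-m|$. Then $\epsilon=r'^2-(r+\Delta)^2$ is positive. The inequality $\|x-m'z\|^2\le(1+\Delta/r)\|x-mz\|^2+\Delta(r+\Delta)\|z\|^2$ gives
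\begin{equation}\label{eq:enl}
C'\ge(1+\Delta/r)\,C+\epsilon\|z\|^2\qquad\text{for all }x,z .
\end{equation}
For the rest of part (i), we work with the enlarged interval and drop the primes. Thus $k_R=k_N$, and $C\ge\epsilon c_1^2\|x\|^2$ along~\eqref{eq:lin}.

It suffices to find $V$, comparable to $\|(x,y)\|^2$, whose derivative along~\eqref{eq:lin} is at most a negative multiple of $C$. Lemma~\ref{lem:err}(iii) then gives uniform exponential stability of~\eqref{eq:lin}, and variation of constants transfers it locally to~\eqref{eq:nl}.

In cases (A) and (B), $k_R=q\bar\nu(p)$, so the present $q$ agrees with that of Lemma~\ref{lem:W} at the maximizer $p$. Differentiating $\bar\nu(\bar\nu-B)=k_\gamma/p$, we get
\[
\frac{d}{dp}\log\Big(\sqrt{(p-a)(b-p)}\,\bar\nu(p)\Big)=\frac{m-p}{q^2}-\frac{\mu}{p(\nu+\mu)}=\frac{m-m_0}{q^2}.
\]
Maximality gives $m_0=m$ in case (A). In case (B) it gives $m_0\ge m$, by increasing $p$. Since $q^2=2mp-p^2-ab$, we have $\delta=ab+2p(m_0-m)>0$. Lemma~\ref{lem:W} yields
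\begin{equation}\label{eq:Wdot}
\dot W\le-\lambda C-2\lambda(m_0-m)\big(x\cdot z-p\|z\|^2\big).
\end{equation}
In case (A), take $V=W$.

In cases (B) and (C), $N$ is finite, $k_R=qN$, and $\dot F=\hat\varpi F-F\hat\varpi$. By Lemma~\ref{lem:err}(ii),
\begin{equation}\label{eq:Udot}
\dot U\le N\big(\|x\times z\|-q\|z\|^2\big).
\end{equation}
In case (C), $q=r$ and $\|x\times z\|\le\|z\|\|x-mz\|\le r\|z\|^2-C/(2r)$. So we may take $V=U$.

In case (B), the identity $(p-m)^2+q^2=r^2$ and the Cauchy--Schwarz inequality give
\[
(p-m)\big(x\cdot z-m\|z\|^2\big)+q\|x\times z\|\le r\|z\|\|x-mz\|\le r^2\|z\|^2 .
\]
Equivalently, $q(\|x\times z\|-q\|z\|^2)\le(m-p)(x\cdot z-p\|z\|^2)$. Together with~\eqref{eq:Wdot} and~\eqref{eq:Udot}, this shows that
\[
V=W+\frac{2\lambda q(m_0-m)}{N(m-p)}\,U
\]
satisfies $\dot V\le-\lambda C$.

(ii) Return to the original interval. Take weighted directions whose matrix $F$ has extreme eigenvalues $c_1,c_2$. One example is $e_1,e_2,e_3$ with weights $c_2-c_1/2$, $c_1/2$, $c_1/2$. Rotate them so that $F(0)e_1=c_1e_1$ and $F(0)e_2=c_2e_2$.

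Let $p$ be a maximizer. In cases (A) and (B), choose $\nu=\bar\nu(p)$ and $\omega_0=B$. In case (C), choose $\nu=N$ and $\omega_0=N-k_\gamma/(mN)$. In the latter case, $N\le\bar\nu(m)$ gives $\omega_0\le B$, and the hypothesis on $k_\gamma$ gives $\omega_0\ge-B$.

In every case the motion~\eqref{eq:steady} lies in $\mathcal M_N$, and $k_\gamma=p\mu\nu$ and $k_N=q\nu$ with $\mu=\nu-\omega_0>0$. Therefore
\[
D=\mu^2\{\nu^2(p-a)(p-b)+k_R^2\}=\mu^2(k_R^2-k_N^2),
\]
and Lemma~\ref{lem:steady} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

\begin{proof}
Equation~\eqref{eq:char} is the characteristic equation of the system on $\mathbb C^2$,
\begin{equation}\label{eq:frozen}
\dot x=y-k_R\phi x,\qquad \dot y=i\omega_0y-k_\gamma\phi x .
\end{equation}

\emph{Step 1: a steady motion attains $\sigma_\star$.} Let $(\zeta,\phi,\omega_0)$ attain the maximum. The coefficient of $\phi$ in~\eqref{eq:char} is $k_R(\zeta-i\omega_0)+k_\gamma$. It is nonzero, since otherwise $\re\zeta\neq0$ and $\zeta(\zeta-i\omega_0)=0$. So~\eqref{eq:char} locally defines $\phi$ as a continuous function of $\zeta$. If $\phi$ were interior to $\mathcal D$, we could move $\zeta$ to the right. Hence $\phi\in\partial\mathcal D$.

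Take $F(0)$ as in the proof of Theorem~\ref{thm:body}(ii). On the plane of $e_1,e_2$ it acts by $x\mapsto\frac{c_1+c_2}2x-\frac{c_2-c_1}2x^*$, so $F(0)x_0=\phi x_0$ for some $x_0\ne0$. For the motion~\eqref{eq:steady} with $\nu=\im\zeta$, the function
\[
(x,y)(t)=\exp(\zeta t)\,\big(x_0,\;(\zeta+k_R\phi)x_0\big)
\]
solves~\eqref{eq:lin}. A local exponential estimate for~\eqref{eq:nl} passes to~\eqref{eq:lin} with the same rate, by differentiating with respect to the initial state. Thus no rate above $-\sigma_\star$ is possible, and Theorem~\ref{thm:body}(i) implies $\sigma_\star<0$.

\emph{Step 2: certificates.} Both $\sigma_\star$ and $k_\infty$ are continuous in $B$. By increasing $B$ slightly, we may assume $B>0$. With $W$ and $L$ as in~\eqref{eq:L}, define the Hermitian form
\[
H=L-2\sigma W+\lambda C\qquad\text{on }\mathbb C^3 .
\]
It is linear in the coefficients $(\alpha,h,\beta,\lambda)\in\R^4$. Call $\sigma\in(\sigma_\star,0]$ \emph{certified} if $H$ is negative-definite for some coefficients.

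For such coefficients, the term $-\lambda ab|z|^2$ forces $\lambda>0$. Also, along nonzero solutions of~\eqref{eq:frozen} with $\phi=c_1$ and $\omega_0=B$, the function $\exp(-2\sigma t)W$ decreases strictly and tends to zero. So $W$ is positive-definite. By~\eqref{eq:planar}, $\dot W\le2\sigma W$ along~\eqref{eq:lin}. Hence $\dot W\le2\sigma W+O(W^{3/2})$ along~\eqref{eq:nl}, uniformly on $\mathcal M_\infty$, and every rate below $-\sigma$ is achieved.

It remains to certify all of $(\sigma_\star,0]$. For $N=\infty$, only case (A) occurs in the proof of Theorem~\ref{thm:body}(i). By~\eqref{eq:id}, the form $L+\lambda C'$ found there is negative-definite in $(X,Y)$. By~\eqref{eq:enl}, $L+\lambda(1+\Delta/r)C$ is then negative-definite on $\mathbb C^3$. So $0$ is certified. The certified set is relatively open, and by connectedness it suffices to show that it is relatively closed.

\emph{Step 3: a limiting certificate has rank at least two.} Let $\sigma\in(\sigma_\star,0)$ be a limit of certified values. Normalizing the coefficients and passing to a subsequence, we obtain $(\alpha,h,\beta,\lambda)\ne0$ with $W\ge0$, $\lambda\ge0$ and $H\le0$. The matrix of $H$ has entries
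\[
H_{11}=-\sigma\alpha-\lambda,\quad H_{22}=-\sigma\beta-h,\quad H_{33}=-\lambda ab,\quad 2H_{12}=\alpha+2\sigma h-ihB,
\]
while $H_{13}$ and $H_{23}$ are real.

Suppose $\lambda=0$. Then $H_{11}\le0$ gives $\alpha=0$, next $W\ge0$ gives $h=0$, and $H_{22}\le0$ gives $\beta=0$, a contradiction. So $\lambda>0$. Suppose $h=0$. Then $\beta=0$ and $H_{22}=0$, which forces $H_{12}=0$ and $\alpha=0$. But then $H=\lambda C$, which is positive at $x=mz\neq0$. So $h\ne0$. The minor $H_{12}H_{33}-H_{13}H_{32}$ therefore has a nonzero imaginary part, and $H$ has rank at least two.

\emph{Step 4: duality.} Suppose that this $\sigma$ is not certified. Then the linear space of all forms $H$ at this $\sigma$ misses the open convex cone of negative-definite forms. By separation, there is a Hermitian matrix $M\succeq0$, $M\ne0$, with $\trs{MH}=0$ for all coefficients. The range of $M$ lies in the kernel of the semidefinite form of Step~3, so $M$ has rank one. Thus some $(x,y,z)\ne0$ is a zero of $H$ for all coefficients. With $x'=y-k_Rz-\sigma x$ and $y'=iBy-k_\gamma z-\sigma y$, this means
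\[
x\cdot x'=0,\qquad y\cdot y'=0,\qquad x\cdot y'+y\cdot x'=0,\qquad C=0 .
\]
If $x=0$, the last equation gives $z=0$ and the third gives $y=0$. So $x\ne0$. Then $z=\phi x$ with $\phi\in\partial\mathcal D$, and $x'=i\nu x$ for some real $\nu$.

If $y/x$ is not real, the vector $y'-i\nu y$ is orthogonal to both $x$ and $y$, so it vanishes. Then $\sigma+i\nu$ solves~\eqref{eq:char} with $\omega_0=B$.

If $y=\tau x$ with $\tau$ real, the first and third equations give $\tau=\sigma+k_R\re\phi$ and $\sigma\tau+k_\gamma\re\phi=0$. Then $\sigma$ solves~\eqref{eq:char} with $\omega_0=0$ and with $\re\phi\in\mathcal D$ in place of $\phi$.

Both cases contradict $\sigma>\sigma_\star$. Hence $\sigma$ is certified.
\end{proof}

\end{document}
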